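# THIRTY-TWO STEPS, ONE ESTIMATE: A COMPUTER-FREE PROOF OF REWARD CYCLES IN ITERATIVE DPO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In iterative preference learning, each fitted policy determines the loss of the following round. A recent theorem shows that this feedback can punish accurate fitting: in a nine-response model, one-step DPO and matched IPO always reach the reward optimum, while 32-step DPO can be trapped in a two-cycle. The original proof runs the 32 steps and their derivatives in interval arithmetic. We prove the whole theorem, with the same model and constants, by a short argument that can be checked by hand. One linear recursion for coordinate gains handles every claim about the outer dynamics except two scalar inequalities. Both inequalities follow from evaluating the inner update and its first derivatives at a single point, where their values are rational. The argument applies unchanged at every depth of at least 32.

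## 1 INTRODUCTION

An algorithm can solve each round of preference fitting reliably and still fail across rounds. Anonymous (2026, Theorem 3.1), which we call *the source*, proves this for direct preference optimization (DPO). In its example, inner gradient descent always converges, and the only outer fixed point is stable and reward-optimal. Yet 32 inner steps per round produce an attracting cycle of lower reward.

The difficulty is quantitative. The scale $\beta$ that creates the cycle must be large enough for the comparison procedures to converge, and the cycle's multiplier must exceed $-1$. The source obtains both facts from a program that encloses two coupled recurrences for 32 steps, using 100-bit intervals and exponential series of degree 48. Separate arguments cover the IPO solution, the derivative of the sampling law, uniqueness of the fixed point, and a fourth-moment expansion of the outer maps.

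We replace the program and these separate arguments with two observations.

First, each outer map multiplies coordinate $i$ by $1-k_i(\theta)/\beta$, and the *gain* $k_i$ obeys a recursion $k\mapsto(1-H)k+m$. Global convergence, uniqueness and stability of the fixed point, transverse attraction, and second-order agreement all follow from this recursion.

Second, the inner iterates at the cycle stay in $[0,\log(7/3)]$, where the relevant derivatives are monotone. Their values at the right endpoint give an affine lower bound on the inner step. This one bound controls both the scale and the multiplier, so the 32 iterates never have to be computed.

Section 3 gives the model and the theorem. Appendix A states three lemmas, and Appendix B proves them and the theorem. No result of the source is assumed.

## 2 Related Literature

**Preference losses and feedback.** DPO is due to Rafailov et al. (2023), and IPO to Gheshlaghi Azar et al. (2024). Tang et al. (2024) relate such losses through their second-order expansions. Gopalan et al. (2025) show that misspecified DPO can lower reward. Chen et al. (2026) obtain oscillations of iterative DPO from intransitive preferences, whereas the preferences here come from one scalar reward.

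**The original proof.** The model and the depth-32 theorem belong to the source, whose proof is the only earlier one we know. We rederive its comparison moments and scalar recursion (its Lemmas A.1–A.3) and keep its standard argument for inner convergence. We also borrow devices that it uses for other results:

- the coordinatewise factorization of the gradient, from its safeguard analysis (Appendix D.31);
- the curvature bound from tied responses (Lemma A.8);
- the bound on the relative IPO step, and contraction on compact sets (Appendices D.10 and D.29).

Our contribution is the endpoint estimate that removes the computation, together with the use of one gain recursion for the remaining outer claims.

**Monotone and subhomogeneous maps.** Our multiplier bound is an infinitesimal form of a classical principle: composing order-preserving subhomogeneous maps preserves subhomogeneity. See Krasnosel'skii (1964) and Akian et al. (2006) for this class of maps. We use only the idea and prove the required induction directly.

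## 3 Main Results

### 3.1 The nine-response model and its outer maps

Responses are $y=(y_1,y_2)\in\{-1,0,1\}^2$, and the parameter is $\theta=(\theta_1,\theta_2)=(s,t)$. Under the policy $p_\theta$ the two coordinates are independent, with

$$
\mathbb P(y_i=0)=\frac{\alpha_i}{Z_i},\qquad \mathbb P(y_i=\pm1)=\frac{e^{\pm\theta_i}}{Z_i},\qquad Z_i=\alpha_i+2\cosh\theta_i,\qquad (\alpha_1,\alpha_2)=(2,1).
$$

The reward is $r(y)=-\gamma_1y_1^2-\gamma_2y_2^2$. Here $\gamma_2=\delta=1/20$, and $\gamma_1=\gamma>0$ solves

$$
\frac59\tanh\frac\gamma2+\frac29\tanh\frac{\gamma-\delta}2+\frac29\tanh\frac{\gamma+\delta}2=\frac34. \tag{1}
$$

The left side increases strictly from $0$ to $1$ on $[0,\infty)$, so $\gamma$ is well defined. The expected reward

$$
J(\theta)=-\sum_{i=1}^2\gamma_i\Bigl(1-\frac{\alpha_i}{Z_i}\Bigr) \tag{2}
$$

decreases strictly in each $|\theta_i|$. Its maximum $J_*$ is therefore attained only at zero.

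Draw $y,y'$ independently from $p_\theta$ and put $d=y-y'$. A label $\ell\in\{0,1\}$ equals one with the Bradley–Terry probability $q=(1+e^{r(y')-r(y)})^{-1}$. The DPO loss and the matched IPO loss are

$$
L_{\mathrm D}(w;\theta)=\mathbb E\bigl[\log(1+e^{d^\top w})-q\,d^\top w\bigr],\qquad
L_{\mathrm Q}(w;\theta)=\tfrac18\,\mathbb E\bigl[(d^\top w-2(2\ell-1))^2\bigr].
$$

Both have the form

$$
L_X(w;\theta)=\mathbb E\,\Phi_X(d^\top w)-b^\top w,\qquad b=\mathbb E[(q-\tfrac12)d], \tag{3}
$$

with $\Phi_{\mathrm D}(u)=\log(2\cosh(u/2))$ and $\Phi_{\mathrm Q}(u)=u^2/8+1/2$. Each $\Phi_X$ is smooth and even, and $0<\Phi_X''\le\Phi_X''(0)=1/4$.

A round of depth $K$ and scale $\beta$ takes $K$ gradient steps of unit size and adopts the result:

$$
w_{X,0}=0,\qquad w_{X,j+1}=w_{X,j}-\nabla_wL_X(w_{X,j};\theta),\qquad F_{X,K}(\theta)=\theta+\frac{w_{X,K}(\theta)}\beta. \tag{4}
$$

### 3.2 The separation at depth 32 and beyond

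Set $a=\log3$ and define

$$
v_0=0,\qquad v_{j+1}=v_j+\frac9{64}-\frac{15}{64}\tanh\frac{v_j}2-\frac9{128}\tanh v_j,\qquad \beta_K=\frac{v_K}{2a}. \tag{5}
$$

**Theorem 3.1 (Convergent fitting, cycling policies).** *Fix an integer $K\ge32$ and let $\beta=\beta_K$.*

1. *For each $X\in\{\mathrm D,\mathrm Q\}$ and $\theta\in\mathbb R^2$, the loss $L_X(\cdot;\theta)$ has a unique minimizer, and unit-step gradient descent converges to it from every starting point. For all $w$,*
$$L_X(w-\nabla L_X(w;\theta);\theta)\le L_X(w;\theta)-\tfrac56\|\nabla L_X(w;\theta)\|^2.$$
2. *Every orbit of $F_{\mathrm D,1}$, and of $F_{\mathrm Q,N}$ for any fixed $N\ge1$, converges to zero. Each step from a nonzero parameter strictly increases $J$.*
3. *The points $a_\pm=(\pm\log3,0)$ form an attracting two-cycle of $F_{\mathrm D,K}$, with an open basin in $\mathbb R^2$. Zero is the only fixed point of this map, and it is locally asymptotically stable.*
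4. *The reward gap is $J_*-J(a_\pm)=\gamma/8$. The Taylor expansions of $F_{\mathrm D,K}$ and $F_{\mathrm Q,K}$ at zero agree through order two.*

The case $K=32$ is Theorem 3.1 of the source.

**Why one estimate suffices.** On the axis $t=0$, the DPO map is $s\mapsto s-\nu_K(s)/\beta$, where $\nu_{j+1}=\nu_j+f(s,\nu_j)$ for an explicit function $f$, and $\nu_j(a)=v_j$. For $\mu=17.3/128$, we show that on an interval containing every $v_j$,

$$
f(a,v)\ge\mu(\tfrac56-v),\qquad -f_v(a,v)\ge\mu,\qquad a f_s(a,v)<\tfrac56\mu.
$$

The first inequality gives $v_K\ge\frac56(1-(1-\mu)^K)$, which bounds the scale from below. The three together give $af_s+vf_v<f$. Iteration turns this into $a\nu_K'(a)<\nu_K(a)$, which says exactly that the multiplier exceeds $-1$.

## 4 Discussion

The proof isolates the role of depth. The multiplier along the axis lies in $(-1,1)$ for every $K\ge1$ at the scale $\beta_K$. The assumption $K\ge32$ enters only through the bound $2\beta_K>0.7505$, which makes the optimum stable and the comparison procedures convergent.

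The source also proves coexistence at other depths, on unspecified scale intervals for $K\ge16$ and on a computer-certified interval for $31\le K\le34$. Theorem 3.1 gives an explicit scale, cycle, and reward gap for every $K\ge32$.

Outside the statement of its theorem, the source reports tighter numerical enclosures for $\beta_{32}$ and the two multipliers. The theorem does not need them, and we do not reprove them. Its results on bifurcations, sampling, and safeguards are also outside our scope.

## AI USE AND REPRODUCIBILITY STATEMENT

This paper was written by an AI system, and no code was run. Every terminating decimal denotes an exact rational number. All the arithmetic needed for the proof appears in Appendix B.

## A LEMMAS

The three lemmas are listed in the order in which they depend on each other. None involves the choice of $\beta$. We read $\sinh u/u$ as $1$ at $u=0$.

**Lemma A.1 (Comparison moments).** *We have $\frac14\mathbb E[dd^\top]=\operatorname{diag}(h_1,h_2)$ and $b_i=-m_i\theta_i$, where*

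$$
h_i=\frac{\alpha_i\cosh\theta_i+2}{Z_i^2},\qquad m_i=\frac{2\alpha_ic_i}{Z_i^2}\,\frac{\sinh\theta_i}{\theta_i}
$$

*for smooth positive functions $c_i(\theta)$. Moreover,*

$$
h_i\le\tfrac13,\qquad 0<m_i\le c_ih_i,\qquad c_1(s,0)=\tfrac34,\qquad c_1<0.7505,\qquad c_2<\tfrac1{40}.
$$

**Lemma A.2 (Coordinate gains).** *For each $j\ge1$ there are smooth positive functions $k_{X,j,i}$ such that coordinate $i$ of $w_{X,j}(\theta)$ equals $-k_{X,j,i}(\theta)\,\theta_i$. They satisfy:*

- *(a) $k_{\mathrm Q,j,i}\le c_i$;*
- *(b) $k_{\mathrm D,j,2}(s,0)<3/40$;*
- *(c) $k_{\mathrm D,j,i}(\theta)-k_{\mathrm Q,j,i}(\theta)=O(\|\theta\|^2)$ as $\theta\to0$.*

**Lemma A.3 (Scale and slope).** *Let $-\nu_j(s)$ be the first coordinate of $w_{\mathrm D,j}(s,0)$. Then $\nu_j$ is odd, $\nu_j(a)=v_j$, and*

$$
0<a\,\nu_K'(a)<v_K\quad(K\ge1),\qquad\qquad 2\beta_K>0.7505\quad(K\ge32).
$$

## B Proofs

### B.1 Moments of a random comparison

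*Proof of Lemma A.1.* The variables $d_1,d_2$ are independent and symmetric, with

$$
\mathbb P(|d_i|=1)=\frac{4\alpha_i\cosh\theta_i}{Z_i^2},\qquad \mathbb P(|d_i|=2)=\frac2{Z_i^2}. \tag{6}
$$

This gives the second moments. Since $1\le\alpha_i\le2$, we have $\alpha_i\cosh\theta_i+2\le Z_i$, and hence $h_i\le1/Z_i\le1/3$.

Put $D_i=y_i^2-y_i'^2$, a symmetric variable with values in $\{0,\pm1\}$. Then $q-\frac12=-\frac12\tanh\frac{\gamma_1D_1+\gamma_2D_2}2$. Writing $\bar\imath$ for the other index, define

$$
c_i=\mathbb E\tanh\frac{\gamma_i+\gamma_{\bar\imath}D_{\bar\imath}}2 .
$$

By symmetry of $D_{\bar\imath}$, the conditional mean of $q-\frac12$ given $(y_i,y_i')$ is $-c_iD_i/2$. The product $d_iD_i$ equals $\pm1$ when $\{y_i,y_i'\}=\{0,\pm1\}$ and vanishes otherwise. Therefore

$$
b_i=-\frac{c_i}2\,\mathbb E[d_iD_i]=-\frac{2\alpha_ic_i\sinh\theta_i}{Z_i^2}=-m_i\theta_i.
$$

At $t=0$ we have $\mathbb P(D_2=1)=\mathbb P(D_2=-1)=2/9$, so (1) says that $c_1(s,0)=3/4$.

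For $u>0$, the addition formula gives

$$
\frac{\tanh(u+v)+\tanh(u-v)}2=\frac{(1-\tanh^2v)\tanh u}{1-\tanh^2u\,\tanh^2v}\in\bigl[(1-\tanh^2v)\tanh u,\ \tanh u\bigr].
$$

Take $u=\gamma_i/2$ and $v=\gamma_{\bar\imath}D_{\bar\imath}/2$, and average. This yields $0<c_i\le\tanh(\gamma_i/2)$, so $c_2<1/40$. For $i=1$ we have $|v|\le1/40$, and the lower bound at $t=0$ gives $\frac34\ge\frac{1599}{1600}\tanh(\gamma/2)$. Thus $c_1\le1200/1599<0.7505$ everywhere.

Finally, $\sinh u=(1+\cosh u)\tanh(u/2)$ implies $2\sinh u/u\le1+\cosh u$. Hence

$$
0<m_i\le c_i\,\frac{\alpha_i\cosh\theta_i+\alpha_i}{Z_i^2}\le c_ih_i.\qquad\square
$$

### B.2 One recursion for both losses and both coordinates

*Proof of Lemma A.2.* The expectation $\mathbb E[d_i\Phi_X'(d^\top w)]$ vanishes when $w_i=0$, because $d_i$ is centered and independent of the other coordinate. Integrating its derivative in $w_i$, we get from (3)

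$$
\partial_{w_i}L_X=H_{X,i}\,w_i+m_i\theta_i,\qquad
H_{X,i}(w;\theta)=\int_0^1\mathbb E\bigl[d_i^2\,\Phi_X''(d^\top w-\tau d_iw_i)\bigr]\,d\tau .
$$

The function $H_{X,i}$ is smooth, $0<H_{X,i}\le h_i\le1/3$, and $H_{\mathrm Q,i}=h_i$. By (4), the iterates have the asserted form, with

$$
k_{X,0,i}=0,\qquad k_{X,j+1,i}=\bigl(1-H_{X,i}(w_{X,j};\theta)\bigr)\,k_{X,j,i}+m_i. \tag{7}
$$

These gains are smooth, and they are positive for $j\ge1$. If $m_i\le CH_{X,i}$ along the inner path, then every gain is at most $C$, by induction from $(1-H)C+CH=C$.

(a) Apply this with $C=c_i$, using $m_i\le c_ih_i$.

(b) At $t=0$ every iterate has second coordinate zero. For such $w$, independence gives

$$
H_{\mathrm D,2}=4h_2\,\mathbb E\,\Phi_{\mathrm D}''(d_1w_1)\ge h_2\,\mathbb P(d_1=0)\ge h_2/3.
$$

The last step holds because two independent draws from a three-point law coincide with probability at least $1/3$. So we may take $C=3c_2<3/40$.

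(c) We have $w_{\mathrm D,j}=O(\|\theta\|)$ and $\Phi_{\mathrm D}''(u)=\frac14+O(u^2)$. Hence $H_{\mathrm D,i}(w_{\mathrm D,j};\theta)=h_i+O(\|\theta\|^2)$. By (7), the difference $e_j$ of the two gains satisfies $e_0=0$ and $e_{j+1}=(1-h_i)e_j+O(\|\theta\|^2)$. Induction proves the claim. $\square$

### B.3 The endpoint estimate

*Proof of Lemma A.3.* Insert (6), $\Phi_{\mathrm D}'(u)=\frac12\tanh(u/2)$, and $c_1(s,0)=3/4$ into (4). This gives $\nu_0=0$ and $\nu_{j+1}=\nu_j+f(s,\nu_j)$, where

$$
f(s,v)=\frac{3\sinh s-4\cosh s\,\tanh(v/2)-2\tanh v}{(2+2\cosh s)^2}.
$$

Since $f(-s,-v)=-f(s,v)$, every $\nu_j$ is odd.

From now on, $f$ and its partial derivatives are evaluated at $s=a$. There $\cosh a=5/3$ and $\sinh a=4/3$, so the denominator and its derivative both equal $256/9$. With $A=\tanh(v/2)$ and $B=\tanh v$,

$$
128f=18-30A-9B,\qquad -128f_v=24-15A^2-9B^2,\qquad 128f_s=4.5+6A+9B. \tag{8}
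$$

The first formula and (5) show that $\nu_j(a)=v_j$. The second shows that $1+f_v>0$.

**An invariant interval.** At $\bar v=\log(7/3)$ we have

$$
A=\tfrac25,\qquad B=\tfrac{20}{29}<0.69,\qquad 128f=-\tfrac6{29}>-0.21.
$$

The increasing map $v\mapsto v+f$ moves $0$ up and $\bar v$ down. Hence every $v_j$ lies in $[0,\bar v]$.

**Three bounds on this interval.** The series $\log\frac{1+x}{1-x}=2(x+x^3/3+x^5/5+\cdots)$ at $x=2/5$ and $x=1/2$ gives

$$
\bar v>2(0.4+0.021+0.002)=0.846,\qquad a<1+\tfrac1{12}+\tfrac1{80}+\tfrac17\sum_{n\ge3}4^{-n}<1.099.
$$

Both $A$ and $B$ are nonnegative and increasing on $[0,\bar v]$. So throughout this interval, (8) yields

$$
\begin{aligned}
-128f_v&\ge24-2.4-9(0.69)^2>17.3,\\
128f&\ge17.3\,(\bar v-v)-0.21>17.3\,(\tfrac56-v),\\
0<128\,af_s&\le1.099\,(4.5+2.4+6.21)<14.41<17.3\cdot\tfrac56 .
\end{aligned}
$$

The second line comes from integrating the first from $v$ to $\bar v$, and uses $17.3\,(0.846-\frac56)>0.21$. With $\mu=17.3/128$, the bounds read

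$$
-f_v>\mu,\qquad f>\mu(\tfrac56-v),\qquad 0<af_s<\tfrac56\mu. \tag{9}
$$

**The slope.** By (9), on $[0,\bar v]$,

$$
f-vf_v-af_s>\mu(\tfrac56-v)+\mu v-\tfrac56\mu=0.
$$

Put $u_j=\nu_j'(a)$. Evaluating $f$ and its derivatives at $(a,v_j)$, the chain rule gives

$$
\begin{aligned}
u_{j+1}&=(1+f_v)\,u_j+f_s,\\
v_{j+1}-au_{j+1}&=(1+f_v)(v_j-au_j)+(f-v_jf_v-af_s).
\end{aligned}
$$

Both sequences start at zero. Each step multiplies them by a positive number and adds a positive number. Thus $0<au_K<v_K$ for all $K\ge1$.

**The scale.** The middle bound in (9) gives $\frac56-v_{j+1}\le(1-\mu)(\frac56-v_j)$, and so

$$
v_K\ge\tfrac56\bigl(1-(1-\mu)^K\bigr).
$$

Squaring $1-\mu<0.865$ five times gives the successive upper bounds $0.749$, $0.562$, $0.316$, $0.1$, and $0.01$. Hence $(1-\mu)^{32}<0.01$. For $K\ge32$ it follows that $v_K>0.825$, and

$$
2\beta_K=\frac{v_K}a>\frac{0.825}{1.099}>0.7505.\qquad\square
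$$

### B.4 Assembling the theorem

*Proof of Theorem 3.1.*

**Part 1.** The Hessian $\mathbb E[dd^\top\Phi_X''(d^\top w)]$ is positive definite and is at most $\operatorname{diag}(h_1,h_2)\preceq\mathrm{Id}/3$. Taylor's formula gives the descent inequality with constant $1-\frac16$.

Both losses are coercive. The loss $L_{\mathrm Q}$ is a positive definite quadratic. For $L_{\mathrm D}$, use $\log(1+e^u)-qu\ge\min(q,1-q)|u|$ and the fact that $d$ equals each of $(1,0)$ and $(0,1)$ with positive probability. Each loss therefore has exactly one critical point, its minimizer. By the descent inequality, the iterates are bounded and their gradients are square-summable. Every cluster point is thus the minimizer, so the iterates converge to it.

**Part 2.** By Lemma A.2, at any depth $N\ge1$,

$$
F_{X,N}(\theta)_i=\Bigl(1-\frac{k_{X,N,i}(\theta)}\beta\Bigr)\theta_i. \tag{10}
$$

The three lemmas give

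$$
0<k_{\mathrm Q,N,i}\le c_i<0.7505<2\beta. \tag{11}
$$

For IPO, both factors in (10) therefore have modulus less than one. Every nonzero coordinate shrinks strictly and zero coordinates stay zero, so $J$ increases strictly by (2).

An orbit remains in the compact rectangle centered at zero that has the initial point as a corner. On this rectangle the continuous factors have modulus at most some $\rho<1$. The orbit therefore converges to zero. Finally, $F_{\mathrm D,1}=F_{\mathrm Q,1}$, since both first gains equal $m_i$ by (7).

**Part 3.** We use an elementary stability criterion. Suppose a $C^1$ map $G$ of the plane fixes $p$, and $DG(p)$ is upper triangular with diagonal entries in $(-1,1)$. For large $R$, this matrix has operator norm less than one in the norm $|s|+R|t|$. Then $G$ contracts a small ball about $p$, so $p$ is locally asymptotically stable.

Write $F=F_{\mathrm D,K}$. Its gains are positive, so (10) shows that zero is its only fixed point. By (10) and Lemma A.2(c),

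$$
DF(0)=\operatorname{diag}\bigl(1-k_{\mathrm Q,K,i}(0)/\beta\bigr)_{i=1,2}.
$$

The criterion applies by (11).

On the axis, $F(s,0)=(s-\nu_K(s)/\beta,\,0)$. Since $\nu_K(\pm a)=\pm v_K=\pm2a\beta$, the map exchanges $a_+$ and $a_-$. The axis is invariant, so $DF(a_\pm)$ is upper triangular. Using that $\nu_K'$ is even, its diagonal entries are

$$
1-\frac{2a\,\nu_K'(a)}{v_K}\in(-1,1),\qquad\qquad 1-\frac{k_{\mathrm D,K,2}(a_\pm)}\beta\in\bigl(\tfrac45,1\bigr).
$$

The first inclusion is Lemma A.3. The second follows from Lemma A.2(b) and $\beta>3/8$. The criterion therefore applies to $F\circ F$ at both points, so the cycle attracts. Its basin is the union of all iterated preimages of a small open ball about $a_+$, and is thus open in $\mathbb R^2$.

**Part 4.** The ratio $\alpha_1/Z_1$ equals $1/2$ at $s=0$ and $3/8$ at $s=\pm a$. Hence (2) gives $J_*-J(a_\pm)=\gamma/8$. By (10) and Lemma A.2(c),

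$$
F_{\mathrm D,K}(\theta)-F_{\mathrm Q,K}(\theta)=O(\|\theta\|^3).
$$

Both maps are smooth, so their Taylor expansions at zero agree through order two. $\square$
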